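# Comparing Measures of Monotone Dependence: The Exact Kendall–Spearman Region for Every Outcome Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C index and the coefficient of monotone association both extend the area under the ROC curve to linearly ordered outcomes. For a dichotomous outcome they coincide. For continuous variables they are rescaled versions of Kendall's Tau and Spearman's Rho, whose joint range was found by Schreyer, Paulin and Trutschnig (2017), more than sixty years after the first inequalities. We determine the joint range of the two measures for every outcome distribution, whether discrete, continuous, or mixed. Its boundary is traced by predictors that cut the probability scale of the outcome into intervals and reverse the order within each. The proof is elementary and yields the continuous theorem as a special case. For finitely many categories the boundary consists of line segments and parabolic arcs, which we list explicitly when the categories are equiprobable. We also show that the continuous region contains all the others, and we find the largest possible difference between the two measures in closed form.

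*Keywords:* area under the curve, coefficient of monotone association, concordance index, exact region, Kendall's Tau, Somers' $D$, Spearman's Rho, ties

## 1 Introduction

How far Kendall's Tau and Spearman's Rho can disagree is one of the oldest questions about rank correlation. For continuous variables, Daniels (1950) proved that $|3\tau-2\rho|\le 1$, and Durbin and Stuart (1951) proved that $\rho\le 1-\frac12(1-\tau)^2$. The exact set of attainable pairs, which is not convex, was found by Schreyer et al. (2017). Exact regions for other measures are now an active subject (Ansari et al., 2026; Kokol Bukovšek et al., 2026; Rockel, 2026). This work concerns copulas, and hence continuous margins. In the presence of ties, attention has centered on the ranges of individual measures (Nešlehová, 2007; Bergsma and Dassios, 2026).

Walz, Eberl and Gneiting (2025) supply the natural form of the question for outcomes with ties. Let the outcome $Y$ have distribution function $G$ and mid distribution function $\bar G(y)=\mathbb P(Y<y)+\frac12\mathbb P(Y=y)$. Let $X$ be a predictor, let primes denote independent copies of $(X,Y)$, and put $s(x',x'')=\mathbb 1\{x'<x''\}+\frac12\mathbb 1\{x'=x''\}$. The C index (Harrell et al., 1996) is
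$$\operatorname{CID}(X,Y)=\mathbb E\big(s(X',X'')\mid Y'<Y''\big).$$
With $\bar F$ the mid distribution function of $X$, the coefficient of monotone association is
$$\operatorname{CMA}(X,Y)=\frac12\left(1+\frac{\operatorname{cov}(\bar F(X),\bar G(Y))}{\operatorname{var}\bar G(Y)}\right)=\frac{\mathbb E\big[s(X',X'')\,(\bar G(Y'')-\bar G(Y'))_+\big]}{\mathbb E\big[(\bar G(Y'')-\bar G(Y'))_+\big]}. \tag{1}$$
The second equality is Theorem 2.4 of Walz et al. (2025). Both measures equal the area under the curve (AUC) if $Y$ is dichotomous. For continuous variables they equal $\frac12(1+\tau)$ and $\frac12(1+\rho)$, respectively.

In discussing the choice between the measures, Walz et al. observe that the gap depends strongly on how finely the outcome is resolved, and they illustrate this with discretized Gaussian variables. We determine the possible gaps exactly. For every $G$, we find the region
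$$\Omega_G=\big\{(\operatorname{CID}(X,Y),\operatorname{CMA}(X,Y)) : Y\sim G,\ X\text{ arbitrary}\big\}.$$
Table 1 shows how one section of the region widens between the dichotomous and the continuous case.

**Table 1.** Range of CMA when $\operatorname{CID}=0.8$ and the outcome has $k$ equiprobable values.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 | continuous |
|---|---|---|---|---|---|---|---|
| smallest CMA | .800 | .775 | .760 | .750 | .743 | .727 | .700 |
| largest CMA | .800 | .850 | .880 | .900 | .914 | .927 | .960 |

The general problem does not reduce to the continuous one, because breaking ties in the outcome changes both measures. The argument of Schreyer et al. varies the lengths of the segments of a shuffle freely, which here would change $G$. Linear inequalities do not suffice either, since $\Omega_G$ need not be convex. To our knowledge, the only intermediate case covered by earlier work is that of three categories, which can be derived from Trybuła's (1961) description of the attainable pairwise AUC values.

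Our proof keeps $G$ fixed. Two local arguments confine all irregularities of an extremal predictor to three consecutive monotone pieces, and an explicit rearrangement then removes them.

Section 2 states the results at the population level. Section 3 turns to data and to tests that compare two predictors, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 The exact region: Population setting

Throughout, $Y$ is not almost surely constant. A predictor is any real random variable defined jointly with $Y$, and it may have ties. We write $\gamma_2=\mathbb P(Y=Y')$ and $\gamma_3=\mathbb P(Y=Y'=Y'')$ for the granularities of the outcome, so that $\operatorname{var}\bar G(Y)=(1-\gamma_3)/12$. It is convenient to count discordant pairs, with and without weights:
$$I=\mathbb E\big[(1-s(X',X''))\,\mathbb 1\{Y'<Y''\}\big],\qquad D=\mathbb E\big[(1-s(X',X''))\,(\bar G(Y'')-\bar G(Y'))_+\big].$$
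Their largest values are $\bar I=(1-\gamma_2)/2$ and $\bar D=(1-\gamma_3)/6$, and
$$1-\operatorname{CID}=I/\bar I,\qquad 1-\operatorname{CMA}=D/\bar D. \tag{2}$$
Replacing $X$ by $-X$ reflects $(\operatorname{CID},\operatorname{CMA})$ in the point $(\frac12,\frac12)$.

### 2.1 Layered predictors trace the boundary

Write $Y=G^{-1}(V)$ with $V$ uniform on $(0,1)$, and let $g(v)=\bar G(G^{-1}(v))$. Each atom of $G$ corresponds to an interval of values of $V$, which we also call an atom. On an atom, $g$ equals its midpoint. Elsewhere $g(v)=v$ almost everywhere.

A *layering* is a finite or countable family of disjoint open subintervals of $(0,1)$. The intervals are its *layers*, and their endpoints are its *cuts*. Cuts may fall inside atoms. The associated *layered predictor* equals $a+b-V$ if $V$ lies in the layer $(a,b)$, and equals $V$ outside the layers. It misorders exactly those pairs that share a layer, so
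$$I=\sum_{(a,b)}\ \iint_{a<u<v<b}\mathbb 1\{g(u)<g(v)\}\,du\,dv,\qquad D=\sum_{(a,b)}\ \iint_{a<u<v<b}(g(v)-g(u))\,du\,dv. \tag{3}$$
For $c\in[0,1]$, define
$$\varphi_G(c)=\inf\big\{D/\bar D:\ \text{layerings with } I/\bar I=c\big\}.$$

**Theorem 2.1.** *For every nondegenerate $G$, the infimum is attained, the function $\varphi_G$ is continuous and nondecreasing, and*
$$\Omega_G=\big\{(c,m)\in[0,1]^2:\ \varphi_G(c)\le m\le 1-\varphi_G(1-c)\big\}.$$
*Layered predictors attain the upper boundary, and their negatives attain the lower boundary.*

Thus a problem over all joint distributions becomes a problem of placing cuts in the unit interval. For categorical outcomes only finitely many configurations remain.

**Proposition 2.2.** *Suppose that $Y$ takes finitely many values. Then each value of $\varphi_G$ is attained by a partition of $(0,1)$ into finitely many layers, with at most two cuts inside atoms. If there are two such cuts, they lie in different atoms and bound the same layer. The graph of $\varphi_G$ lies on finitely many line segments and parabolic arcs.*

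**Remark 2.3.** The theorem depends on the particular weights in (1). If $\bar G$ is replaced by another strictly increasing score, as in the coefficient of predictive ability of Gneiting and Walz (2022), then Steps 1 to 3 in the proof of Proposition A.5 remain valid. For finitely many categories, they give extremal predictors that are layered except for three consecutive monotone pieces. An example at the end of Appendix A shows that this exception cannot be dropped in general.

### 2.2 From the diagonal to the Kendall–Spearman region

If $G$ is continuous, layers of lengths $L_i$ give $I/\bar I=\sum L_i^2$ and $D/\bar D=\sum L_i^3$. A short calculation then shows that $\varphi_G=\varphi_\infty$, where $\varphi_\infty(0)=0$ and
$$\varphi_\infty(jL^2+q^2)=jL^3+q^3,\qquad q=1-jL,\quad \tfrac1{j+1}\le L\le\tfrac1j,\quad j=1,2,\dots \tag{4}$$
This is the theorem of Schreyer et al. (2017). We denote their region by $\Omega_\infty$.

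The next result gives the regions that lead from the diagonal to $\Omega_\infty$ as the number of categories grows. We give each category length one, which multiplies $I$ by $k^2$ and $D$ by $k^3$. In these units $\bar I=\binom k2$ and $\bar D=\binom{k+1}3$.

**Theorem 2.4.** *Let $Y$ have $k$ equiprobable values. For integers $L\ge2$, $0\le b\le L-2$, $i\ge1$ and $j\ge0$ with $iL+j(L-1)+b=k$, put $d=L-1-b$ and*
$$I_0=i\binom L2+j\binom{L-1}2+\binom b2,\qquad D_0=i\binom{L+1}3+j\binom L3+\binom{b+1}3.$$
*The smallest $D$ for given $I$ is the lower envelope of the segments*
$$\big(I_0-sd,\ \ D_0-\tfrac12sd(L+b)\big),\qquad 0\le s\le1, \tag{5}$$
*and, for $i\ge2$, the arcs*
$$\big(I_0-2sd+s^2,\ \ D_0-sd(L+b)+s^2(b+1)\big),\qquad 0\le s\le 1. \tag{6}$$

**Example 2.5.** For $k\le5$ the region is a convex polygon. Starting from $(0,0)$, the envelope passes through the following vertices:

- for $k=3$, through $(1,1)$ and $(3,4)$;
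- for $k=4$, through $(2,2)$ and $(6,10)$;
- for $k=5$, through $(2,2)$, $(4,5)$ and $(10,20)$.

Convexity first fails at $k=6$. There the envelope is straight from $(0,0)$ to $(3,3)$, follows the concave arc $(6-4s+s^2,\,8-6s+s^2)$ to $(6,8)$, and continues straight to $(15,35)$.

**Example 2.6.** Let $Y\ge0$ have mass $\pi$ at zero and be continuous otherwise, as is typical of precipitation. At most one layer meets both the atom and the continuous part. Suppose that it takes length $s$ from the former and length $x$ from the latter. By Theorem 2.1, the smallest $D$ for given $I$ is the lower envelope of
$$I=sx+\frac{x^2}2+\frac{(1-\pi-x)^2}2\,u,\qquad D=\frac{sx(\pi+x)}2+\frac{x^3}6+\frac{(1-\pi-x)^3}6\,\varphi_\infty(u)$$
over $s\in[0,\pi]$, $x\in[0,1-\pi]$ and $u\in[0,1]$.

The two measures have different normalizing constants, so ties could conceivably produce pairs of values that are impossible for continuous variables. This never happens.

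**Theorem 2.7.** *For every nondegenerate $G$, it holds that $\Omega_G\subseteq\Omega_\infty$.*

Consequently, every inequality between $\tau$ and $\rho$ that is valid for all continuous variables holds for arbitrary variables, with Somers' coefficient $2\operatorname{CID}-1$ in place of $\tau$ and the asymmetric grade correlation $2\operatorname{CMA}-1$ in place of $\rho$.

### 2.3 How much does the choice of measure matter?

Let $\beta=\sup_yG(y)(1-G(y))$, and let $\Delta=1-3\gamma_2+2\gamma_3$ be the probability that three independent outcomes are distinct.

**Theorem 2.8.** *Let $G$ be nondegenerate.*

*(a) Every $(c,m)\in\Omega_G$ satisfies*
$$2(1-\gamma_3)\,m\le3(1-\gamma_2)\,c\qquad\text{and}\qquad(1-\gamma_3)\,m\le1-\big(1-(1-\gamma_2)\,c\big)^2.$$

*(b) The largest possible difference between the measures is*
$$\max_X\,\big|\operatorname{CMA}(X,Y)-\operatorname{CID}(X,Y)\big|=\frac{\beta\,\Delta}{(1-\gamma_2)(1-\gamma_3)}.$$

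Part (a) gives the inequalities of Daniels and of Durbin and Stuart in the presence of ties. The maximum in part (b) is attained by splitting the outcome as near to its median as the atoms allow and reversing both parts. For $k$ equiprobable values it equals $(k-2)/(4k)$ if $k$ is odd and $k(k-2)/(4(k^2-1))$ if $k$ is even. On a five-point scale the measures can thus differ by $0.15$, compared with $0.25$ for a continuous outcome.

## 3 Empirical versions and tests of DeLong type

### 3.1 Bounds for data

The sample coefficients $\operatorname{CID}_n$ and $\operatorname{CMA}_n$ are the population coefficients of the empirical law. Hence our bounds hold for every data set, and they are nearly attained for any given list of outcomes.

**Proposition 3.1.** *Let $y_1,\dots,y_n$ be not all equal, with empirical distribution function $G_n$ and empirical granularity $\gamma_{2,n}$. For all predictor values $x_1,\dots,x_n$,*
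$$(\operatorname{CID}_n,\operatorname{CMA}_n)\in\Omega_{G_n}\subseteq\Omega_\infty.$$
*Conversely, for every point on the upper or lower boundary of $\Omega_{G_n}$, some $x_1,\dots,x_n$ reproduce both coordinates to within $6/(n(1-\gamma_{2,n}))$.*

### 3.2 Two predictors with a shared outcome

Walz et al. (2025) extend the test of DeLong et al. (1988) in two ways. One test studentizes the difference of two C indices, and the other studentizes the difference of two CMA values. The region tells us when the underlying comparisons must agree.

**Proposition 3.2.** *Let $Y\sim G$.*

*(a) The values $\operatorname{CID}(X^{(1)},Y)=c_1$ and $\operatorname{CID}(X^{(2)},Y)=c_2$ force $\operatorname{CMA}(X^{(1)},Y)>\operatorname{CMA}(X^{(2)},Y)$ if, and only if, $\varphi_G(c_1)+\varphi_G(1-c_2)>1$.*

*(b) If $Y$ takes at least three values, there are two predictors for which, under independent sampling, the two tests reject equality in opposite directions with probability tending to one.*

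## 4 Discussion

The identity of the two measures for dichotomous outcomes and the Kendall–Spearman region for continuous variables are the two ends of one theorem. The extremal predictors also explain the source of disagreement. For a given C index, CMA is highest when all errors are concentrated within groups of neighboring outcome values. If such errors matter little in an application, CMA is the more suitable measure. If every misordered pair matters equally, the C index is.

Two limitations should be noted. For general $G$ we describe the boundary by a minimization over cuts, not by a closed formula. Furthermore, we fix the distribution of the outcome only, as is appropriate when predictors compete for a shared target. The region for two prescribed discrete margins remains open.

## A Proofs for Section 2

### A.1 Preliminaries

**Lemma A.1.** *Let $X$ take values in $(0,1)$. For $t\in[0,1]$, let $X_t$ equal $V-1$ on $\{V<t\}$ and $X$ otherwise, and let $X_{-t}$ equal $-V$ on $\{V>1-t\}$ and $X$ otherwise. As $t$ runs from $-1$ to $1$, $I$ decreases continuously from $\bar I$ to $0$. Over any subinterval, $D$ decreases too, by no more than $I$ does.*

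*Proof.* On $\{Y'<Y''\}$ the quantity $s(X_t',X_t'')$ is nondecreasing in $t$, and the weights in $D$ lie in $[0,1]$. Changing $t$ by $\delta$ alters the predictor on an event of probability at most $\delta$. ∎

Suppose now that $Y$ takes the values $1,\dots,k$, called *letters*, with probabilities $p_i>0$. Put $g_i=p_1+\dots+p_{i-1}+\frac12p_i$. A *word* is a finite sequence of *runs*, each with a letter and a positive length, such that the lengths of the runs of letter $i$ add up to $p_i$. Neighboring runs with the same letter are merged. A word represents a predictor: draw a run with probability equal to its length, and let $X$ be its position and $Y$ its letter.

The *mass* of a pair or triple of runs is the product of their lengths. Then $I$ is the total mass of the discordant pairs, in which the larger letter comes first. The quantity $D$ is the same sum, weighted by differences of the $g_i$.

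A word is *layered* if it arises from the increasing word by cutting it into finitely many pieces and reversing each. Its values $I$ and $D$ are given by (3). For words, the deformation in Lemma A.1 can be carried out by moving one letter after another to the front, so it produces words.

**Lemma A.2.** *Let $Y_r=\lfloor r\bar G(Y)\rfloor$. There are numbers $\varepsilon_r\to0$ such that, for every predictor, replacing $Y$ by $Y_r$ changes $I$ and $D$ by at most $\varepsilon_r$. The pair $(I,D)$ of any predictor of $Y$ is a limit of such pairs for words with outcome $Y_r$.*

*Proof.* Let $\varepsilon_r=\mathbb P(Y\ne Y',\,Y_r=Y_r')$, which tends to zero by dominated convergence. This bounds the change in $I$. Since $2\bar G(Y)-1=\mathbb E(\operatorname{sgn}(Y-Y')\mid Y)$, the grade $\bar G(Y)$ changes by at most $\varepsilon_r/2$ in mean. This bounds the change in $D$.

Next, replace $X$ by $\lfloor r\arctan X\rfloor$, which changes $I$ and $D$ by $o(1)$. List its values in increasing order. Replace each value by the sequence $1,2,\dots,k,k,\dots,2,1$, dividing the probability of each letter equally between the two halves. Within this sequence, exactly half of the mass of each pair of letters is discordant, as for a tie. Hence the resulting word has the same $I$ and $D$. ∎

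The next identity is a version with ties of the relation behind the inequality of Daniels (1950).

**Lemma A.3.** *Consider a sequence of runs of total length $S$ that contains the entire mass of some consecutive letters and nothing else. Let $J$ be the mass of its concordant pairs, and let $E$ be the same sum weighted by differences of the $g_i$. Let $N$ be the mass of its triples with distinct letters in one of the patterns $123$, $231$, $312$. Then*
$$2E=SJ-N.$$

*Proof.* For letters $i<j$, the number $S-2(g_j-g_i)$ is the length of the letters outside $[i,j]$ minus the length of those strictly between $i$ and $j$. Sum this over the concordant pairs. A triple with distinct letters receives $+1$ for each concordant pair among (low, middle) and (middle, high), and $-1$ if (low, high) is concordant. The total is $1$ for the three listed patterns and $0$ for the other three. ∎

The sums $I+J$ and $D+E$ do not depend on the arrangement. Therefore a rearrangement that preserves $J$ and does not increase $N$ preserves $I$ and does not increase $D$. In a layered word, only the pattern $123$ contributes to $N$, and its members lie in three different layers.

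Reversing both the word and the alphabet preserves all these quantities and maps layered words to layered words. We call this the *mirror symmetry*.

### A.2 Reduction to layered words

**Lemma A.4.** *In the setting of Lemma A.3, suppose that the sequence has the form $PQR$, where $P$, $Q$ and $R$ are decreasing and possibly empty, and every letter of $P$ is smaller than every letter of $R$. Then it has a layered rearrangement with the same $J$ and no larger $N$.*

*Proof.* Cut the alphabet into *lower* and *upper* letters, so that the letters of $P$ are lower and those of $R$ are upper. Write $Q=Q^+Q^-$, where $Q^+$ holds the upper letters. Let $a,h,\ell,r$ be the lengths of $P,Q^+,Q^-,R$.

Let $J^-$ and $N^-$ refer to the sequence $PQ^-$, and let $K^-$ be the mass of the discordant pairs between $P$ and $Q^-$. Define $J^+,N^+,K^+$ likewise for $Q^+R$. Classifying pairs and triples by their number of lower letters gives
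$$J=(a+\ell)(h+r)-h\ell+J^-+J^+, \tag{A.1}$$
$$N=N^-+N^++rJ^-+hK^-+aJ^++\ell K^+\ \ge\ rJ^-+aJ^+. \tag{A.2}$$
Clearly $J^-\le a\ell$ and $J^+\le hr$.

Let $\Theta(x)$ be the value of $J^-$ when $P$ is replaced by the lowest $x$ units of the lower letters and $Q^-$ by the rest. In such an arrangement $K^-=N^-=0$. The function $\Theta$ is continuous and vanishes at $0$ and at $a+\ell$. Moreover $\Theta(a)\ge J^-$, since the replacement makes the letters of $P$ stochastically smaller and those of $Q^-$ stochastically larger. The mirror statements hold for the upper letters.

*Case 1: $J^-<h\ell$ and $J^+<h\ell$.* Put $e=J^-+J^+-h\ell$.

If $e\le0$, then $J\le(a+\ell)(h+r)$. The right-hand side is the value of $J$ for two layers with the cut between the lower and the upper letters. Moving this cut to zero, we meet a word with at most two layers and the required $J$. It has $N=0$.

If $e>0$, then $e<J^+$, so the upper letters can be split into two layers with concordant mass $e$. Place all lower letters before them, as a single layer. By (A.1) this preserves $J$, and the new value of $N$ is $(a+\ell)e$. Now $ae\le aJ^+$, and
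$$h\ell e=J^-J^+-(h\ell-J^-)(h\ell-J^+)\le J^-J^+\le hrJ^-.$$
Thus $(a+\ell)e\le aJ^++rJ^-\le N$.

*Case 2: one of $J^-$ and $J^+$ is at least $h\ell$.* By mirror symmetry we may assume that $J^-\ge h\ell$. The function $\delta\mapsto\Theta(a+\delta)+h\delta$ is at least $J^-$ at $\delta=0$, and it equals $h\ell\le J^-$ at $\delta=\ell$. Choose $\delta\in[0,\ell]$ with
$$\Theta(a+\delta)=J^--h\delta.$$
Replace $P$ by the lowest $a+\delta$ units and $Q^-$ by the remaining lower units. By (A.1), $J$ is unchanged. By (A.2), $N$ changes by
$$-N^--hK^--\delta\,(hr-J^++K^+)\le0.$$
We call this operation *sorting the lower letters*.

Now choose the division of the alphabet anew, so that the lower letters are precisely those of the new $P$, and update the notation. Then $Q^-$ contains at most one letter. If $J^+\ge h\ell$, we sort the upper letters and obtain a layered word.

If $J^+<h\ell$, we split $Q^-$ into two parts, the second of length $\ell_2=(h\ell-J^+)/(h+r)\le\ell$. We form three layers. The first is $P$, and the second is the first part of $Q^-$. The third consists of all upper letters in decreasing order, followed by the second part of $Q^-$. The concordant mass is
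$$(a+\ell)(h+r)-(h+r)\ell_2+J^-=J.$$
The letters of $P$ below the letter of $Q^-$ have total length $J^-/\ell$. So the new value of $N$ is
$$\frac{J^-}\ell\,(\ell-\ell_2)(h+r)=rJ^-+\frac{J^-J^+}\ell\le rJ^-+aJ^+\le N.\qquad∎$$

**Proposition A.5.** *For every word $w$ there is a layered word with $I\ge I(w)$ and $D\le D(w)$.*

Step 1 below adapts the idea of eliminating segments by varying their lengths from Schreyer et al. (2017). Step 2 uses a concordance-increasing exchange of the classical kind (Tchen, 1980).

*Proof. Step 1: Existence and repeated letters.* Call a word *reduced* if no letter has three runs and any two letters $x,y$ with two runs each alternate, as in $x\cdots y\cdots x\cdots y$.

Fix $M$ at least as large as the number of runs of $w$. By compactness, $D$ has a minimum over the words with at most $M$ runs and $I\ge I(w)$. We claim that a minimizer with the fewest runs is reduced.

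If it is not, we can redistribute length among three runs of one letter, or within each of two letters whose pairs of runs do not alternate. In either case $(I,D)$ is an affine function of two free parameters. Indeed, runs of the same letter do not interact. For two pairs that do not alternate, one pair has no run of the other between its members, so their interaction depends only on the total length of that pair.

If the linear part of this function is invertible, we can lower $D$ at fixed $I$. Otherwise $(I,D)$ is constant along a line, which we can follow until a run disappears. Both conclusions contradict the choice of the word.

Reduced words have at most $2k$ runs, whatever $M$ is. Hence $D$ attains its minimum over *all* words with $I\ge I(w)$, and it does so at a reduced word $w^*$.

*Step 2: An exchange.* The word $w^*$ has the following property.

> (∗) If a run of $x$ precedes a run of $z<x$, and no run between them has a letter in $[z,x]$, then the two runs are neighbors.

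Suppose that the runs between them have total length $B>0$. Exchange the last $\varepsilon$ units of the run of $x$ with the first $\varepsilon$ units of the run of $z$. Each intermediate run is discordant with exactly one of the two pieces, both before and after the exchange, and the weight of this discordance drops by $g_x-g_z$. The two pieces cease to be discordant with each other.

So $I$ drops by $\varepsilon^2$, while $D$ drops by at least $\varepsilon B(g_x-g_z)$. By Lemma A.1 we can restore $I$ at a cost of at most $\varepsilon^2$ in $D$. For small $\varepsilon$ this contradicts minimality.

*Step 3: The irregular part has at most three pieces.* Split $w^*$ into maximal decreasing pieces, which we call *falls*. If a letter has two runs, call the first *opening* and the second *closing*. As $w^*$ is reduced, all opening runs precede all closing runs, and the letters open and close in the same order.

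Property (∗) has three consequences, each with a mirror image.

1. Suppose that a run of $x$ is not opening and that smaller letters occur later. Then the next run carries the largest of these letters. To see this, apply (∗) to the first later run of that letter.
2. If a fall ends with $x$, then the first later run with a letter at most $x$, if there is one, has letter $x$. Otherwise (∗) would prolong the fall.
3. A fall without opening runs lies strictly below all later letters. For suppose that a later letter $y$ is below some letter of the fall. Then $y$ is not in the fall, and fact 1, applied to the smallest letter of the fall above $y$, gives a contradiction.

By fact 3 and its mirror image, a fall with neither opening nor closing runs lies above everything before it and below everything after it. It is therefore a layer. If no letter has two runs, we are done.

Otherwise, let $c$ be the letter that opens first, and hence closes first. Suppose that it opens in the fall $P$ and closes in the fall $Q$. A fall strictly between $P$ and $Q$ would have no closing runs, so its last letter $x$ would exceed $c$. By fact 2, $x$ would close before $c$, which is impossible. Hence $Q$ directly follows $P$.

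By symmetry, the letter $c'$ that opens last also opens and closes in consecutive falls. It opens before $c$ closes, so it opens in $P$ or in $Q$. In the first case let $R$ be empty, and in the second let $R$ be the fall after $Q$. All falls other than $P,Q,R$ are layers. Consequently, $PQR$ contains the entire mass of some consecutive letters.

Suppose that $R$ is nonempty. We show that its letters exceed those of $P$. Within $Q$, opening runs precede closing runs and thus have larger letters. In particular $c'>c$. A letter in both $P$ and $R$ would follow $c$ in $P$ and precede $c'$ in $R$. It would be smaller than $c$ and larger than $c'$, so there is no such letter.

If some letter of $P$ exceeds some letter of $R$, choose such a pair $x>y$ with $x-y$ minimal. By fact 1 and minimality, the run of $x$ in $P$ is opening, so $x$ closes in $Q$. By symmetry, $y$ opens in $Q$. But then $y>x$, a contradiction.

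*Step 4: Rearrangement.* Lemma A.4 now applies to $PQR$. The rearrangement does not affect pairs with a member outside $PQR$, and it makes the whole word layered. ∎

### A.3 Proofs of the main results

**Proof of Theorem 2.1.** The pairs $(I,D)$ of layerings form a compact set. Indeed, given a sequence of layerings, list the layers of each by decreasing length, padding with empty layers, and pass to a subsequence along which all endpoints converge. The limits form a layering. The $j$th terms in (3) are continuous in the endpoints and at most $1/j^2$, so the sums converge.

Let $X$ be any predictor. Lemma A.2 and Proposition A.5 give layerings with $I\ge I(X)-o(1)$ and $D\le D(X)+o(1)$ for the outcomes $Y_r$.Y_r$ is a nondecreasing function of $V$, so by Lemma A.2 the same bounds hold for $Y$. By compactness, some layering has $I\ge I(X)$ and $D\le D(X)$.

Intersect its layers with $(t,1)$ and let $t$ grow. Both quantities decrease continuously to zero, so we can arrange that $I=I(X)$. By (2), this proves $m\le1-\varphi_G(1-c)$, with attainment. The lower bound follows by reflection. Lemma A.1 shows that $\varphi_G$ is nondecreasing and Lipschitz.

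It remains to fill in the region. Let $X^0$ and $X^1$ be functions of $V$, with values in $(0,1)$, that attain the two boundaries at the same value $I_0$ of $I$. Let $X^\theta$ equal $X^1$ if an independent uniform variable is below $\theta$, and $X^0$ otherwise. Apply Lemma A.1 to obtain predictors $X^\theta_t$, whose values $(I,D)$ are continuous in $(\theta,t)$.

The set $\{(\theta,t):I=I_0\}$ is compact, and its section at each $\theta\in[0,1]$ is a nonempty interval. It is therefore connected. As it contains $(0,0)$ and $(1,0)$, $D$ takes all intermediate values on it. ∎

**Proof of Proposition 2.2.** By Proposition A.5 and its first step, the minimum of $D$ over words with $I\ge I_0$ is attained by a layered word. By Lemma A.1 this minimum is continuous in $I_0$, so by approximation it is also the minimum over all predictors. Shrinking layers as above gives $I=I_0$. Uncovered parts of atoms can be added as layers at no cost.

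Among the optimal finite partitions, take one with the fewest cuts inside atoms. A term in (3) vanishes if both endpoints lie in the same atom. Otherwise it is affine in each endpoint, as long as that endpoint stays in its atom.

Suppose that two interior cuts do not bound a common layer, or lie in the same atom. Then $(I,D)$ is jointly affine in them. As in Step 1, we can either lower $D$ at fixed $I$, or move the cuts until one reaches the end of its atom or merges with another. Both are impossible. So any two interior cuts bound a common layer and lie in different atoms, and there are at most two.

A single interior cut traces a segment. For two cuts the map to $(I,D)$ is affine in each, and its Jacobian determinant is an affine function. This determinant must vanish at an optimum. Either it vanishes on a line, whose image lies on a parabola or a line, or it vanishes identically, in which case the whole image lies on a line. ∎

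**Proof of (4).** We minimize $\sum L_i^3$, given $\sum L_i^2=c>0$ and $\sum L_i\le1$. At a minimum the lengths add up to one. Otherwise we could add a layer of length $\varepsilon$ and shorten a fixed layer by an amount of order $\varepsilon^2$, which gains order $\varepsilon^2$ and costs $\varepsilon^3$.

For three positive lengths with given sum and sum of squares, the sum of cubes increases with their product. Regarding them as the roots of a cubic, we see that the product can be lowered unless the two largest coincide. Hence all layers but possibly one have a common length, and the remaining layer is shorter. ∎

**Proof of Theorem 2.4.** Take $i$ layers of length $L$, $j$ layers of length $L-1$, and one possibly empty layer of length $b$. Let the last receive length $s$ from one neighbor of length $L$, or from each of two such neighbors. This gives (5) and (6), so these curves are attainable.

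For the converse, continuity allows us to assume that $I$ is not an integer. An optimal partition with the fewest interior cuts then has one or two of them. The layers not adjacent to these cuts have integer lengths. We call them *free*, because they can be moved to either side of the other layers without changing $I$ or $D$.

In both cases below, moving an interior cut changes $I$ at a nonzero rate. Let $\lambda$ be the resulting slope $dD/dI$. No small modification can increase $\lambda I-D$ to first order, since moving that cut would then restore $I$ with a smaller $D$.

Let $f$ be the piecewise linear interpolation of $\lambda n-\frac12n(n+1)$ at the integers. It is concave, and for integers $n$ and $n'$,
$$f(n)-f(n')=\tfrac12(n-n')(2\lambda-1-n-n'). \tag{A.3}$$
If length is added to an end letter of a layer whose other letters have total length $x$, then $\lambda I-D$ grows at rate $f(x)$.

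*One interior cut.* The adjacent layers have lengths $L-s$ and $b+s$ with $0<s<1$. Since $I$ is not an integer, it depends on $s$, and we can label the layers so that $L\ge b+2$. Then $2\lambda=L+b$.

Place a free layer of length $r$ next to either of them. Transferring length from it to the shorter layer, and to it from the longer layer, gives
$$f(r-1)\ge f(b+s)=f(L-1-s)\ge f(r).$$
By (A.3), this forces $r\in\{L-1,L\}$. We obtain (5).

*Two interior cuts.* The three adjacent layers have lengths $L-s$, $b+s+t$ and $L'-t$, with $0<s,t<1$. The derivatives $\partial_sI=b+t-(L-1)$ and $\partial_tI=b+s-(L'-1)$ are not integers, and hence not zero. Stationarity gives
$$f(L-1)=f(b+t),\qquad f(L'-1)=f(b+s). \tag{A.4}$$
At any other position $(s',t')$ in the unit square, $\lambda I-D$ exceeds its present value by $\theta(s'-s)(t'-t)$, where $\theta=\lambda-b-1$ is the slope of $f$ on $(b,b+1)$.

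If $\theta=0$, a point on the boundary of the square has the same $I$ and $D$ and fewer interior cuts. So $\theta\ne0$. By concavity and (A.4), $L-1$ and $L'-1$ lie on the same side of $(b,b+1)$. Thus $\partial_sI$ and $\partial_tI$ have the same sign, and $(s'-s)(t'-t)<0$ at nearby points with the same $I$. Optimality forces $\theta>0$.

It follows that $L-1\ge b+1$ and $f(b)<f(L-1)<f(b+1)$. By (A.3),
$$L\ge b+3\qquad\text{and}\qquad L+b<2\lambda<L+b+1.$$
The same holds for $L'$. Hence $L'=L$, and (A.4) gives $s=t$.

Transfers between an outer layer and a free layer of length $r$ give
$$f(r-1)\ge f(L-s)>f(L),\qquad f(r)\le f(L-1-s)<f(L-2).$$
By (A.3), $r\in\{b+1,L-1,L\}$.

Suppose that $r=b+1$. Pair one layer of length $L$ with the layer of length $b$, pair the other with the free layer, and transfer the same length within both pairs. This traces the chord between the endpoints of the arc $s=t$. The arc is strictly concave, since its slope $(d(L+b)-2s(b+1))/(2d-2s)$ increases as $I$ decreases. So the chord is strictly better, a contradiction. We obtain (6). ∎

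**Proof of Theorem 2.7.** By Lemma A.2 and reflection, it suffices to show that a word with $I/\bar I=c>0$ has $D/\bar D\ge\varphi_\infty(c)$.

If $c\ge\frac12$, then $\varphi_\infty(c)=1-\frac32(1-c)$. Lemma A.3 and $\gamma_3\le\gamma_2$ give
$$1-D/\bar D=E/\bar D\le 3J/(1-\gamma_3)\le\tfrac32(1-c).$$

Now let $c<\frac12$. Let $\sigma$ be the map of $(0,1)$ that reverses the layers $L,\dots,L,q$ from (4), taken in this order, where $L\le\frac12$. Then
$$\int_0^t\big(\sigma(u)-\tfrac12\big)\,du\le0\qquad\text{for all }t\in[0,1]. \tag{A.5}$$
Indeed, the integral equals $-\frac12t(1-t)$ at each cut, and it is monotone on each layer that does not contain $\frac12$. On a layer $(x,y)$ that contains $\frac12$, its maximum is $\frac12(y-\frac12)^2-\frac12x(1-x)$. This is negative because $y-\frac12<L\le x<\frac12$.

Lay out the word on $(0,1)$ and let $U$ be a uniform position. If $U$ falls on letter $i$, let $T$ be the proportion of this letter to the left of $U$, and put
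$$W=g_i+p_i\big(\sigma(T)-\tfrac12\big).$$
Then $W$ is uniform. Let $\tilde I$ and $\tilde D$ refer to $U$ as a predictor of $W$. Counting discordant pairs between and within letters gives $\tilde I=I+\frac12\gamma_2c=\frac12c$. Hence $6\tilde D\ge\varphi_\infty(c)$.

On letter $i$ we have $U=p_iT+\psi_i(T)$ with $\psi_i$ nondecreasing. By (A.5), $\psi_i(T)$ has nonnegative covariance with $\sigma(T)$. Therefore
$$\mathbb E\big[U(W-\bar G(Y))\big]\ge\gamma_3\operatorname{cov}(T,\sigma(T))=\gamma_3\Big(\frac1{12}-\frac{\varphi_\infty(c)}6\Big).$$
By (1), $D=\operatorname{var}\bar G(Y)-\operatorname{cov}(U,\bar G(Y))$ and $\tilde D=\frac1{12}-\operatorname{cov}(U,W)$. It follows that
$$\varphi_\infty(c)\le6\tilde D\le6D+\gamma_3\varphi_\infty(c),$$
which is the claim. ∎

**Proof of Theorem 2.8.** By Lemma A.2 it suffices to prove the inequalities for finitely many letters; note that passing to $Y_r$ does not increase $\beta$. Each inequality bounds a convex function of $(I,D)$ that decreases in $D$. By Proposition 2.2, an optimal pair $(I,D)$ is a convex combination of pairs from partitions without interior cuts. So we may consider such a partition, with lengths $L_i$. For it,
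$$1-(1-\gamma_2)c=\sum L_i^2,\qquad 1-(1-\gamma_3)m=\sum L_i^3.$$

(a) The first inequality is $2E\le J$, from Lemma A.3. The second is $(\sum L_i^2)^2\le\sum L_i^3$, which follows from the Cauchy–Schwarz inequality.

(b) Let $e_2$ and $e_3$ denote the elementary symmetric polynomials. Then $J=e_2(L)$, $N=e_3(L)$, $\bar I=e_2(p)$ and $\Delta=6e_3(p)$. Put $\mu=e_3(p)/e_2(p)$, so that $\mu\le\frac13$ and $2\bar D=(1-\mu)\bar I$. By Lemma A.3,
$$m-c=\frac{\mu J-N}{2\bar D}.$$
Since $\mu\beta/(2\bar D)$ is the asserted maximum, we must show that $\mu J-N\le\mu\beta$.

Merging neighboring layers of lengths $x$ and $y$ changes $\mu J-N$ by $xy(1-x-y-\mu)$. We can therefore merge without loss until either at most two layers remain, or three layers remain with lengths $x,y,z$ and $x,z<\mu$. In the first case $N=0$ and $J\le\beta$. In the second,
$$\mu J-N=\mu z(1-z)+x(1-z-x)(\mu-z).$$
The right-hand side increases in $x$ on $[0,\mu]$, and it equals $\mu^2(1-\mu)$ at $x=\mu$.

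It remains to check that $\mu(1-\mu)\le\beta$. Let $i$ be a median letter, put $u=1-p_i$, and let $e_2',e_3'$ refer to the other letters. Then $e_2'\le u^2/2$ and $e_3'\le ue_2'/3$, so
$$e_3(p)=p_ie_2'+e_3'\le\tfrac u2\,(p_iu+e_2')=\tfrac u2\,e_2(p).$$
Hence the probability on one side of $i$ lies in $[\mu,\frac12]$, as required.

For general $G$, two layers give equality when the cut is the point in the closure of the range of $G$ that is nearest to $\frac12$. Reflection gives the same bound for $c-m$. ∎

**Details for Remark 2.3.** Take four letters with unnormalized lengths $4,1,1,8$, and use the scores $0,2,2,5$ in place of the $g_i$. The word $3142$ has $I=13$ and $4I-D=20$. The eight layerings without interior cuts satisfy $4I-D\le20$. Equality holds only for $3214$ and $1432$, where $I=9$ and $I=17$.

Any other layering has the average value of $(I,D)$ over those obtained by rounding its cuts at random, with one independent uniform variable for each atom. The two maximizers cannot be turned into each other by changing the rounding in a single atom. So a layering with $4I-D=20$ has $I\in\{9,17\}$, and $3142$ is strictly better than every layering with $I=13$. By compactness, this persists for nearby strictly increasing scores.

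## B Proofs for Section 3

**Proof of Proposition 3.1.** The inclusions follow from the definition of $\Omega_{G_n}$ and Theorem 2.7. For the converse, take a layering from Proposition 2.2 and round its at most two interior cuts to the nearest multiples of $1/n$. By (3), this changes $I$ and $D$ by at most $1/n$. The new values are attained by sorting the observations by outcome and reversing the order within the corresponding blocks. The bound follows from (2) and $\gamma_{3,n}\le\gamma_{2,n}$, and reflection handles the other boundary. ∎

**Proof of Proposition 3.2.** Any two points of $\Omega_G$ are realized by predictors that are conditionally independent given $Y$. So part (a) follows from Theorem 2.1.

For part (b), note that $\Omega_G$ contains the diagonal. To see this, start from $V$ or $-V$ and, on an independent event, replace it by $\pm2$ with an independent fair sign. Every pair that is affected then counts one half on average, in both measures.

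If $Y$ takes at least three values, then $\Delta>0$, and Theorem 2.8(b) gives a point off the diagonal. By Theorem 2.1, $\Omega_G$ has nonempty interior. It therefore contains two points that are ordered oppositely by their coordinates.

For the corresponding predictors, the two sample differences converge to nonzero limits of opposite sign. The variance estimates converge in probability to finite limits (Walz et al., 2025, Section 3.2). Hence the two test statistics diverge in opposite directions. ∎
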